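\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\fc}{\textsf{FC}}
\newcommand{\fcd}{\textsf{FC-Datalog}}
\newcommand{\dollaplus}{\textsf{DOLLA+}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tb}{\mathsf{b}}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\old}{\mathsf{old}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\Ans}{\mathrm{Ans}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\blk}[1]{\langle #1\rangle}

\title{Almost Worst-Case Optimal Joins for FC-Datalog}
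\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The body of an \fcd{} rule is a join of word equations and relation atoms whose variables range over the factors of a word. Factors are identified by their content, so many occurrences can make up a single answer. We show that the answers of every fixed body can be listed in time that matches the input size plus the largest possible number of answers, up to an arbitrarily small loss in the exponent.

More precisely, fix an alphabet with at least two letters and any $\delta>0$. A Monte Carlo algorithm indexes a word of length $n$ in time $O(n^{1+\delta})$. Given relations with $m$ tuples, it then lists all answers in time $O(n^{\delta}(1+m+N))$, where $N$ is the largest number of answers for words of length $O(n\log n)$ and relations that are larger by a constant factor. Answers assign all variables of the body, and there are no regular constraints. The algorithm uses a finite table that we prove to exist but do not compute.

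It follows that every quantifier-free \fc{} formula can be evaluated with an almost optimal exponent. Moreover, a rule whose head determines all of its variables up to boundedly many choices can be applied in time $O(n^{\delta})$ after indexing, whatever the form of its equations.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rule-based information extraction treats a text as a database and evaluates joins over it. For relational joins, a central guarantee is \emph{worst-case optimality}: apart from reading the input, the algorithm needs no more time than it takes to write down the largest output that an input of the same size could have. We prove a guarantee of this kind for joins that also contain word equations. We first introduce the two sides of this problem.

\subsection*{FC and FC-Datalog.}
The logic \fc{} of Freydenberger and Peterfreund~\cite{FP} has word equations as atoms and the factors of an input word as its universe. It is closely related to document spanners~\cite{FKRV}, with one important difference. A spanner returns positions, whereas \fc{} returns the factors themselves, and reports equal factors only once. \fcd{} adds recursively defined relations to the existential-positive part of \fc.

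Bell, Day, and Freydenberger~\cite{BDF} investigate which \fcd{} programs can be evaluated efficiently. Their fastest fragments are contained in \dollaplus, where the equations of a rule can be solved one at a time, each for a single unknown. They leave open how far this can be extended towards semantic determinism, and they propose to look for criteria on rules, seen as conjunctive queries, that make evaluation cheap.

There is one obvious necessary condition for listing the answers of a rule body quickly: it must never have many answers. How many answers it can have depends on the combinatorics of words.

\begin{exa}\label{ex:intro}
The answers of $x\doteq yy$ are the distinct squares in the input word. A word of length $n$ can contain $\Theta(n^2)$ occurrences of squares, but only $O(n)$ distinct ones, by a theorem of Fraenkel and Simpson~\cite{FS}. That these can be listed in linear time is a separate theorem of Gusfield and Stoye~\cite{GS}.

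The answers of $z\doteq\tb x\tb,\ x\doteq\ta y,\ x\doteq y\ta$ are the distinct factors in $\tb\ta^+\tb$. There are $\Theta(\sqrt n)$ of these in the worst case. Three independent copies of this body have $\Theta(n^{3/2})$ answers in the worst case, but can have $\Theta(n^3)$ occurrences.
\end{exa}

\subsection*{Worst-Case Optimal Joins.}
Atserias, Grohe, and Marx~\cite{AGM} determined the largest output of a relational join, and the algorithms of Ngo, Porat, R\'e, and Rudra~\cite{NPRR} and of Veldhuizen~\cite{Vel} meet this bound. Capelli, Irwin, and Salvati~\cite{CIS} gave a proof that does not need to know the bound. They reveal values bit by bit and observe that the partial answers are the answers of another instance. This is the closest precursor of our argument.

These algorithms can be applied to \fc{} by storing every equation as a relation, but this loses optimality. Already $x\doteq yz$ can have $\Theta(n^3)$ solutions, and the sizes of these relations say nothing about how the equations constrain each other.

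\subsection*{Other Related Work.}
Earlier general algorithms for string queries with equalities depend on syntactic parameters, such as the number of equalities~\cite{FKP}, the treewidth of a pattern~\cite{RS}, the width of a formula~\cite{FP}, or acyclicity~\cite{FT}. Near-linear algorithms are known for particular queries, such as squares~\cite{GS} and regex that use a back-reference once~\cite{KU}. We know of no earlier worst-case optimality result for \fc.

Our proof also uses Je\.z's recompression of word equations~\cite{Jez}, the colour-coding idea of Alon, Yuster, and Zwick~\cite{AYZ}, and Karp--Rabin fingerprints~\cite{KR}. The search tree in Section~\ref{sec:recovery} is inspired by the wildcard index of Cole, Gottlieb, and Lewenstein~\cite{CGL}.

\subsection*{Contributions of this Paper.}
We show that the necessary condition above is almost sufficient. If a fixed body has $O(M^{r})$ answers on inputs of size $M$, then these can be listed in time $O(M^{\max(1,r)+\delta})$, for every $\delta>0$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:exponent}). Hence every combinatorial bound on the number of distinct solutions of word equations in a text yields an almost matching algorithm. Up to the factor $M^\delta$, relational worst-case optimal joins and the listing of distinct squares are two instances of the same theorem.

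The algorithm indexes the word before it sees the relations. This lets us apply it to recursion. We show that a rule can be applied in time $O(n^\delta)$ whenever its head determines all of its variables up to boundedly many choices (Corollary~\ref{cor:topdown}). No syntactic reason for this uniqueness is needed.

Our results concern data complexity over a fixed alphabet with at least two letters. The algorithms are randomized and may err with small probability. They are non-uniform, in that each uses a finite table that depends on the query and on $\delta$. Answers are counted before any projection, and regular constraints are not covered.

\subsection*{Structure of this Paper.}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:apply} applies it to \fc{} formulas and \fcd{} programs, and Section~\ref{sec:conclusions} lists open problems.

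\section{Preliminaries}\label{sec:prelim}

Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. We write $\varepsilon$ for the empty word and $[k]$ for $\{1,\dots,k\}$. Logarithms are binary. A \emph{factor} of $w$ is a word that occurs contiguously in $w$, and a \emph{fragment} is one such occurrence, given by its endpoints. A \emph{pattern} is a word over $\Sigma$ and variables, and a \emph{pattern equation} has the form $x\doteq\alpha$ for a variable $x$ and a pattern $\alpha$. A map on symbols is extended to words as a morphism that fixes all symbols on which the map is not defined.

\begin{defi}
A \emph{body} $Q$ is a finite set of pattern equations and relation atoms $R_i(\vec x)$, over a finite set $V$ of variables that includes the \emph{universe variable} $\uu$. An \emph{instance} consists of a word $w\in\Sigma^*$ and, for every $R_i$, a relation on the factors of $w$. A \emph{solution} is a map $\theta$ from $V$ to the factors of $w$ that has $\theta(\uu)=w$ and satisfies the equations. An \emph{answer} is a solution that also satisfies the relation atoms.

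Let $N_Q(n,\vec m)$ be the largest number of answers of an instance with $|w|\le n$ and $|R_i|\le m_i$ for all $i$. The \emph{exponent} $\rho(Q)$ is the infimum of all $r\geq 0$ with $N_Q(M,(M,\dots,M))=O(M^r)$.
\end{defi}

Relations and answers are represented by tuples of fragments. We write $n=|w|$ and $m=\sum_i m_i$, and call $n+m$ the \emph{size} of the instance.

\subsection*{FC-Datalog.}
An \fcd{} \emph{program} is a finite set of rules $R(\vec x)\leftarrow Q$, where $Q$ is a body. On a word $w$, it defines the least relations such that $\theta(\vec x)\in R$ for every rule and every answer $\theta$ of its body. A Boolean program accepts $w$ if it derives $\Ans()$.

\subsection*{Model of Computation.}
We use the word RAM with $O(\log n)$-bit words and random bits. Constants may depend on $Q$, $\Sigma$, and $\delta$, and $\Ot$ also hides powers of $\log n$. We assume that $n$ exceeds a suitable constant, as shorter words can be handled by brute force.

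All symbols that we handle are encoded as integers of size $n^{O(1)}$. The \emph{fingerprint}~\cite{KR} of a word $y$ is $\sum_i y[i]\xi^i$ modulo a prime, for a random $\xi$. A word is \emph{accessible} if its length, each of its letters, and the fingerprint of each prefix can be computed in time $\Ot(1)$. We use the following standard facts.
\begin{itemize}
\item After $\Ot(n)$ preprocessing of a text of length $O(n)$, its fragments are accessible. They remain so if all occurrences of $O(1)$ given letters are replaced by a blank. For this, store for each letter the prefix sums of its contributions to the fingerprint.
\item Concatenations of $\Ot(1)$ accessible words, powers of polynomial length, and positionwise sums and differences are accessible.
\item Binary search finds the first difference of two accessible words in time $\Ot(1)$. With a suffix array, we can therefore \emph{locate} an accessible word in a preprocessed text in time $\Ot(1)$. This returns a canonical occurrence or reports that there is none.
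\end{itemize}
Once the other random choices are fixed, an error-free run of our algorithm only compares words from a family of size $n^{O(1)}$, whatever the input relations are. Indeed, each such word is determined by $O(1)$ positions, symbols, and indices of preprocessed objects. With a sufficiently large prime of size $n^{O(1)}$, no two distinct words of equal length in this family have the same fingerprint, except with probability $1/n^2$. We therefore treat all comparisons as exact.

\section{Almost Worst-Case Optimal Joins}\label{sec:main}

\begin{thm}\label{thm:main}
For every body $Q$ and every $\delta>0$, there exist a constant $c_0$ and a randomized algorithm that builds an index for a word $w$ of length $n$ in time $O(n^{1+\delta})$, such that the following holds with probability at least $1-1/n$. For all relations on the factors of $w$, with sizes $\vec m$, the index lists the answers of $Q$, each exactly once, in time
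\[
O\Bigl(n^{\delta}\bigl(1+m+N_Q(c_0\,n\log n,\ c_0\,\vec m)\bigr)\Bigr).
\]
\end{thm}

Applying this with $\delta/2$ gives the first half of the next statement. The second half holds because the output has to be written.

\begin{cor}\label{cor:exponent}
For every body $Q$ and every $\delta>0$, a Monte Carlo algorithm lists the answers on instances of size $M$ in time $O(M^{\max(1,\rho(Q))+\delta})$. No algorithm does so in time $O(M^{\rho(Q)-\delta})$.
\end{cor}

The algorithm constructs many \emph{auxiliary instances} of the same body $Q$, which show the input in increasing detail. For each of them, it maintains a list of some of its answers. No list can then exceed the worst-case bound, whatever that bound is. The work lies in making every real answer leave a trail through these lists that can be followed efficiently.

We show this in three steps. In Section~\ref{sec:compression}, we compress $w$ so that, at each level, the equations mention only constantly many letters. In Section~\ref{sec:masking}, we obtain the auxiliary instances by hiding the identity of these letters. As we do not know which letters they are, we hide a random set of letters, and Section~\ref{sec:recovery} recovers those that were hidden unnecessarily. Section~\ref{sec:algorithm} combines the steps.

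\subsection{Compression}\label{sec:compression}

This subsection adapts recompression~\cite{Jez}. Let $A_0=\Sigma$ and $A_{t+1}=\{\blk y\mid y\in A_t^+\}$. We call the elements of $A_t$ \emph{letters of level $t$}, and let $e(\blk y)=y$. For odd $t$, declare each letter of level $t$ to be \emph{left} or \emph{right}, independently and uniformly. We call these random choices a \emph{compression}.

Two adjacent letters $cd$ of level $t$ are \emph{glued} if $t$ is even and $c=d$, or if $t$ is odd, $c$ is left, and $d$ is right. Cutting a word $y$ between all adjacent letters that are not glued splits it into \emph{blocks} $y_1,\dots,y_i$. Let $\comp(y)=\blk{y_1}\cdots\blk{y_i}$, and let $f^{[t]}=\comp^t(f)$ for $f\in\Sigma^*$. A letter that is produced at an odd level has the form $\blk{c^j}$, with \emph{base} $c$ and \emph{exponent} $j$. Adjacent letters of this kind have different bases.

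We call a word over $A_t$ \emph{proper} if it equals $f^{[t]}$ for some $f\in\Sigma^*$.

\begin{lem}\label{lem:proper}
A word over $A_t$ is proper if and only if all its factors of length at most two are proper. The morphism $e^t$ is injective on proper words.
\end{lem}
\begin{proof}
All words of level $0$ are proper. A word $y$ of level $t+1$ is proper if and only if $e(y)$ is proper and $\comp(e(y))=y$. By induction, the first condition concerns only factors of $e(y)$ of length at most two. The second says that adjacent letters of $e(y)$ are glued exactly when they come from the same position of $y$. Hence both hold for $y$ if and only if they hold for all its factors of length at most two. The last claim follows from $e^t(f^{[t]})=f$.
\end{proof}

The way in which a factor $f$ is compressed depends on its context only near its ends. We remove these ends as follows. Let $\core_0(f)=f$. Let $\ell_t(f)$ be the first block of $\core_t(f)$, and let $r_t(f)$ be the last block of the remainder. Either is $\varepsilon$ if there is no such block. Let $\core_{t+1}(f)$ be the compression of the part between them, so that
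\begin{equation}\label{eq:core}
\core_t(f)=\ell_t(f)\;e(\core_{t+1}(f))\;r_t(f).
\end{equation}
These words depend only on the content of $f$. For a fragment $f$ of $w$, the word $\core_t(f)$ is a fragment of $w^{[t]}$. It can be found in constant time per level, because $\core_{t+1}(f)$ consists of the blocks of $w^{[t]}$ strictly between those that contain the first and the last letter of $\core_t(f)$.

Let $E$ consist of the equations of $Q$ and an equation $\uu\doteq x'xx''$ for each $x\in V$, with new variables $x',x''$. Let $V^+$ be the set of variables of $E$, and let $k$ be the number of variable occurrences in $E$ plus the number of sides. For every solution $\theta$ of $Q$, fix one extension to $V^+$ that solves $E$. The new variables are used only in the analysis. In particular, they do not contribute to $N_Q$.

Fix a solution $\theta$, and write $\theta_t(x)=\core_t(\theta(x))$. For each side $\alpha$ of $E$, we define a word $\alpha_t$ over $A_t\cup V^+$. To obtain $\alpha_0$, delete the variables with empty value from $\alpha$. To obtain $\alpha_{t+1}$ from $\alpha_t$:
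\begin{enumerate}
\item replace each variable $x$ by $\ell_t(\theta(x))\,x\,r_t(\theta(x))$,
\item delete $x$ if $\theta_{t+1}(x)=\varepsilon$, and
\item apply $\comp$ to each maximal variable-free factor.
\end{enumerate}
The word $e(\core_{t+1}(f))$ in \eqref{eq:core} is not glued to either of its neighbours. Induction therefore gives
\begin{equation}\label{eq:sides}
\theta_t(\alpha_t)=\theta(\alpha)^{[t]}.
\end{equation}
Let $E_t$ be the system with the sides $\alpha_t$, and let $B_t$ be its number of letter occurrences. Let $T=2\lceil5\log n\rceil$.

\begin{lem}\label{lem:good}
There is a constant $B$ such that, for every solution $\theta$, the following holds with probability $\Omega(n^{-\delta/2})$: we have $B_t\le B$ for all $t\le T$, and $\theta_T(x)=\varepsilon$ for all $x\in V^+$.
\end{lem}
\begin{proof}
Let $t$ be even. The step to level $t+1$ inserts at most $2k$ powers of letters, so $B_{t+1}\le B_t+2k$. The next step inserts at most $4k$ letters. Moreover, $E_{t+1}$ has at least $B_{t+1}-k$ pairs of adjacent letters. Each consists of two different letters, and so is glued with probability $1/4$. Given the choices at earlier levels, we thus have
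\[
B_{t+1},B_{t+2}\le B_t+6k
\qquad\text{and}\qquad
\mathbb{E}[B_{t+2}]\le\tfrac34B_t+6k .
\]
Let $B^*=\max(B_0,100k)$ and $K=\max(10,\lceil10/\delta\rceil)$. If $B_t\le B^*$, then $\mathbb{E}[B_{t+2K}]\le(3/4)^KB^*+24k\le B^*/2$. By Markov's inequality, $B_{t+2K}\le B^*$ then holds with probability at least $1/2$. Hence, with probability at least $2^{-\lceil T/(2K)\rceil}\ge n^{-5/K}/4$, all $B_t$ with $t\le T$ are at most $B=B^*+6kK$.

The same count of glued pairs applies to a core, and a nonempty core also loses its first block. Hence $\mathbb{E}|\theta_{t+2}(x)|\le\frac34\mathbb{E}|\theta_t(x)|$, and $\mathbb{E}|\theta_T(x)|\le n(3/4)^{5\log n}\le1/n$. Both conditions therefore hold with probability at least $n^{-5/K}/4-k/n$.
\end{proof}

If the two conditions of Lemma~\ref{lem:good} hold, we call $\theta$ \emph{good} for the compression.

\subsection{Masking}\label{sec:masking}

Fix a compression. Let $L=\lceil\log(n+1)\rceil$, and give the letters of each $w^{[t]}$ distinct \emph{names} of $L$ bits. A \emph{stage} is a pair $(t,b)$, where $t\le T-2$ is even and $0\le b\le L$. Intuitively, at this stage we know $b$ bits of each relevant name and exponent.

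Let $\theta$ be good. The set $Z_t$ of \emph{special} letters consists of the following letters of level $t+1$:
\begin{itemize}
\item the letters of $E_{t+1}$,
\item the letters of $\ell_{t+1}(\theta(x))$ and $r_{t+1}(\theta(x))$ for $x\in V^+$, and
\item the letters $\blk{\ell_t(\theta(x))}$ and $\blk{r_t(\theta(x))}$ for $x\in V^+$, where these blocks are nonempty.
\end{itemize}
Then $|Z_t|\le z$ for the constant $z=B+6k$. Let $F_t$ be the set of letters of $E_t$. The construction of the systems $E_t$ gives three properties.
\begin{enumerate}
\item[(Z1)] The first and the last letter of each nonempty $\theta_{t+1}(x)$ are special.
\item[(Z2)] For $c\in F_{t+2}$, the word $e(c)$ consists of one or two letters of $Z_t$.
\item[(Z3)] Every letter of $F_t$ is the base of a special letter. Every other base of a special letter occurs in some $\theta_t(x)$, and hence has a name.
\end{enumerate}
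Fix an injection $\iota$ from the bases of the special letters to $[z]$. It depends on $\theta$ and $t$, but not on $b$.

The next lemma replaces the unknown high bits of the exponents by bounded numbers, while preserving sums.

\begin{lem}\label{lem:exponents}
There is a constant $C$ with the following property. Let $S$ be a set of at most $z+1$ positive integers with $1\in S$, and let $b\ge0$. Then there is a map $\kappa\colon S\to\{0,\dots,C\}$, with $\kappa(j)=0$ exactly if $j<2^b$, such that
\[
\tilde\jmath=(j\bmod2^b)+2^b\kappa(j)
\]
defines an injective map on $S$ that fixes $1$ and preserves all equations $j=j_1+\dots+j_i$ with $i\le z$ among elements of $S$.
\end{lem}
\begin{proof}
Call two vectors of natural numbers of the same dimension, at most $z+1$, equivalent if their coordinates satisfy the same equations $y=y_1+\dots+y_i+d$ with $0\le i,d\le z$. There are finitely many classes. Choose one vector from each, and let $C$ be the largest chosen entry. Let $\kappa$ be the chosen vector that is equivalent to $(\lfloor j/2^b\rfloor)_{j\in S}$.

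The two vectors have the same zeros, the same ones, and the same equal coordinates. This gives all claims but the last. If $j=j_1+\dots+j_i$, then the low parts produce a carry $d<i$, and the high parts satisfy the equation with this $d$. Hence so does $\kappa$.
\end{proof}

A \emph{label} is either a number in $[z]$, or a pair of such a number and a bit string. A \emph{mask} is a symbol $[a,j]$, where $a$ is a label and $j\ge1$. Labels and masks are distinct from all letters. At stage $(t,b)$, apply Lemma~\ref{lem:exponents} to $1$ and the exponents of the special letters. The \emph{ideal mask} of a special letter $\blk{c^j}$ is $[a(c),\tilde\jmath]$, where
\[
a(c)=\begin{cases}
\iota(c)&\text{if }c\in F_t,\\
(\iota(c),\text{ the first $b$ bits of the name of }c)&\text{otherwise.}
\end{cases}
\]
Distinct special letters have distinct ideal masks. Note that the names of the letters in $F_t$ are never revealed. Instead, we replace these letters by words from a fixed table.

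\begin{defi}
A \emph{template} consists of sets $D\subseteq[z]$ and $P\subseteq D^2$, words $p_x,s_x\in\Sigma^*$ for $x\in V^+$, and a map $h\colon D\to\Sigma^+$ that is injective on those words over $D$ in which all adjacent pairs belong to $P$. It \emph{fits} $\theta$ at level $t$ if:
\begin{itemize}
\item $D=\iota(F_t)$ and $P=\{(\iota(c),\iota(d))\mid c,d\in F_t\text{ and }cd\text{ is proper}\}$; and
\item for each side $\alpha$ of $E$, the word $h(\iota(\alpha_t))$ arises from $\alpha$ by replacing each variable $x$ by $p_x\,x\,s_x$ if $x$ occurs in $E_t$, and by $p_xs_x$ otherwise.
\end{itemize}
\end{defi}

\begin{lem}\label{lem:templates}
There is a finite set $\mathcal H$ of templates, depending only on $Q$, $\Sigma$, and $\delta$, that contains a fitting template for every word, compression, good solution, and even level $t\le T-2$.
\end{lem}
\begin{proof}
A fitting template always exists. Let $h(\iota(c))=e^t(c)$, and let $p_x$ and $s_x$ be the prefix and the suffix of $\theta(x)$ that were removed in the first $t$ steps. The required injectivity is Lemma~\ref{lem:proper}. Whether a template fits depends only on the system $\iota(E_t)$ and on the set $P$ of proper pairs. As $B_t\le B$, there are finitely many possibilities for these. Choose one fitting template for each possibility that occurs.
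\end{proof}

The set $\mathcal H$ is the finite table that we build into the algorithm. We now describe the random experiment. It does not refer to any solution.

\begin{defi}
A \emph{trial} at stage $(t,b)$ consists of a uniformly random template from $\mathcal H$ and a random map $g$ on the letters $\blk{c^j}$ of level $t+1$. Independently for each letter, $g$ fixes it with probability $1-1/\log n$. Otherwise, $g$ maps it to $[a,(j\bmod2^b)+2^b\kappa]$. Here $\kappa=0$ if $j<2^b$, and $\kappa$ is uniform in $[C]$ otherwise. The label $a$ is a uniform number in $[z]$. If $c$ has a name, then with probability $1/2$ this number is paired with the first $b$ bits of the name.

The \emph{view} of a factor $f$ is $\view(f)=g(\comp(\core_t(f)))$.
\end{defi}

Thus $\view(f)$ is $g(\core_{t+1}(f))$, with one more symbol in front if $\ell_t(f)\ne\varepsilon$, and one more at the end if $r_t(f)\neq\varepsilon$. For a word $y$ over masks and letters of level $t+1$, obtain $\Psi(y)$ as follows, where $\#_1$ and $\#_2$ are new symbols.
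\begin{enumerate}
\item Insert $\#_1$ between any two adjacent masks with the same label, and replace each mask $[a,j]$ by $a^j$.
\item Insert $\#_2$ between any two adjacent labels that form a pair in $D^2\setminus P$.
\end{enumerate}
Let $\lift_x(y)=p_x\,h(\Psi(y))\,s_x$. The \emph{auxiliary instance} of the trial has the word
\[
w'=\lift_\uu(\view(w)).
\]
For every atom $R_i(x_1,\dots,x_d)$ of $Q$ and every tuple $(f_1,\dots,f_d)$ of the input relation $R_i$, its relation $R_i'$ contains the tuple
\[
\bigl(\lift_{x_1}(\view(f_1)),\dots,\lift_{x_d}(\view(f_d))\bigr),
\]
provided that all components are factors of $w'$. The word $w'$ can contain symbols outside $\Sigma$. We define its answers in the same way as before.

\begin{lem}\label{lem:count}
Every map $\lift_x$ is injective. There is a constant $c_0$ such that every auxiliary instance has at most $N_Q(c_0n\log n,c_0\vec m)$ answers.
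\end{lem}
\begin{proof}
We recover $y$ from $\Psi(y)$ by deleting $\#_2$, reading each maximal power of a label as a mask, and deleting $\#_1$. In $\Psi(y)$, all adjacent pairs over $D$ belong to $P$, and the symbols outside $D$ are not in $\Sigma$. These symbols are fixed by $h$ and delimit the images of the maximal factors over $D$. Hence $h(\Psi(y))$ determines $\Psi(y)$.

The map $g$ multiplies an exponent by at most $C+1$, so $|w'|=O(n)$. Also $|R_i'|=O(m_i)$. It remains to return to the alphabet $\Sigma$. Replace every symbol outside $\Sigma$ by an independent uniform code word over $\Sigma$ of length $\lambda=\lceil5\log(|w'|+2)\rceil$. This morphism maps answers to answers, so it suffices to show that it can be injective on the factors of $w'$.

Take two distinct factors and cancel their longest common prefix. Their images differ if one remainder is empty, or if both begin with letters of $\Sigma$. Otherwise, one begins with a symbol $c\notin\Sigma$ and the other with a different symbol. If the images are equal, then each letter of the code of $c$ is equal to a fixed letter, to a letter of another code word, or to an earlier letter of the code of $c$. Given the other code words, this has probability at most $2^{-\lambda}$. There are at most $(|w'|+1)^4$ pairs of factors, so some choice separates all of them.
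\end{proof}

\begin{lem}\label{lem:lift}
Let $\theta$ be a good answer. Suppose that the template of a trial fits $\theta$, and that $g$ maps each special letter to its ideal mask. Then $x\mapsto\lift_x(\view(\theta(x)))$ is an answer of the auxiliary instance.
\end{lem}
\begin{proof}
Suppose that special letters $\blk{c^j}\blk{d^{j'}}$ are adjacent in the compression of a proper word. Then $c\ne d$ and $cd$ is proper, so $\Psi$ inserts no separator between their masks. Nor does it insert one inside the mask of a special letter $\blk{c^j}$, since $\tilde\jmath\ge2$ implies $j\ge2$, and then $cc$ is proper.

Let $\sigma(x)=\Psi(g(\theta_{t+1}(x)))$, and let $\alpha$ be a side of $E$. By \eqref{eq:sides}, (Z1), and the previous paragraph, $\Psi(g(\theta(\alpha)^{[t+1]}))$ arises from $\alpha_{t+1}$ by replacing each variable $x$ by $\sigma(x)$ and each letter $\blk{c^j}$ by $a(c)^{\tilde\jmath}$.

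Each such letter was formed from at most $z$ pieces, and each piece is a letter of $\alpha_t$ or a block $\ell_t(\theta(x))$ or $r_t(\theta(x))$. By Lemma~\ref{lem:exponents}, the power $a(c)^{\tilde\jmath}$ splits into the corresponding powers for these pieces. A letter $c$ of $\alpha_t$ contributes $\iota(c)$. The contributions of the two blocks of $x$, with $\sigma(x)$ between them, make up $\Psi(\view(\theta(x)))$. Therefore the substitution $x\mapsto\Psi(\view(\theta(x)))$ maps $\iota(\alpha_t)$ to $\Psi(g(\theta(\alpha)^{[t+1]}))$.

This word depends only on $\theta(\alpha)$, so the substitution solves $\iota(E_t)$. Variables that do not occur in $E_t$ have empty views. As the template fits, $x\mapsto\lift_x(\view(\theta(x)))$ solves $E$. It maps $\uu$ to $w'$, and the equations $\uu\doteq x'xx''$ show that its values on $V$ are factors of $w'$. The relation atoms hold by the definition of the $R_i'$.
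\end{proof}

\subsection{Recovery}\label{sec:recovery}

To follow an answer from one trial to the next, we must turn its views under a map $g$ into its views under another map $g'$. For the special letters, we can afford to guess the new images. But $g$ also masks many other letters, and may give them the same masks as the special ones. The next lemma computes their new images without guessing, provided that $g$ spares $O(\log n)$ particular letters.

\begin{lem}\label{lem:recovery}
Let $v$ be a word of length at most $n$. In time $\Ot(n)$, and with failure probability $n^{-\omega(1)}$, we can build a structure that determines a set $\Gamma(y,Z)\supseteq Z$ of $O(\log n)$ letters for every fragment $y$ of $v$ and every set $Z$ of at most $z$ letters, such that the following holds.

Let $g$ be a map that fixes each letter or replaces it by a mask. Let $g'$ and $\gamma$ map symbols to symbols, with $\gamma(c)=g'(c)$ for all letters $c$. After $\Ot(n)$ preprocessing of these maps, a procedure takes a fragment $y'$ and, in time $\Ot(1)$, returns a fragment $y''$ or fails. It returns $y''$ with $g'(y'')=g'(y)$ whenever $y$ and $Z$ satisfy:
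\begin{enumerate}
\item $g(y')=g(y)$,
\item $g$ maps $Z$ injectively to masks and fixes $\Gamma(y,Z)\setminus Z$, and
\item $\gamma(g(c))=g'(c)$ for all $c\in Z$.
\end{enumerate}
\end{lem}
\begin{proof}
Pad $v$ with $n$ copies of a new letter, which all maps fix. A \emph{marked suffix} $(j,M)$ consists of an original position $j$ of $v$ and a set $M$ of at most $z$ letters. Two marked suffixes $(j,M)$ and $(j',M')$ \emph{agree} at an offset $i<n$ if $v[j+i]$ and $v[j'+i]$ are equal or both belong to $M\cup M'$. Otherwise they \emph{disagree}. The \emph{key} of $(j,M)$ at $i$ is $\old$ if $v[j+i]\in M$, and is $v[j+i]$ otherwise. Agreement is symmetric, and equal keys imply agreement.

\emph{The tree.} Each node has a set $X$ of marked suffixes, a starting offset, and a \emph{pivot} in $X$. The root has all $(j,\emptyset)$ and starts at $0$. For $(j,M)\in X$, let $i$ be its first disagreement with the pivot from the starting offset on. If there is none, it goes to no child. Otherwise, it goes to the \emph{ordinary} child indexed by $i$ and its key at $i$. If this key is a letter $c$ and $|M|<z$, we also put $(j,M\cup\{c\})$ into the child $(i,\new)$. All these children start at $i+1$.

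Call a pivot \emph{balanced} if each ordinary child gets at most $\frac34|X|$ elements. We claim that at least half of all choices are balanced. Let $U$ be the set of the other choices, and for $p\in U$ let $X_p$ be the large child. Suppose that $p,q\in U$ satisfy $q\in X_p$ and $p\in X_q$. Then both children are indexed by the first offset $i$ at which $p$ and $q$ disagree. They also have the same key, because they intersect. So $p$ and $q$ have equal keys at $i$, which is a contradiction. As also $p\notin X_p$, we get
\[
|U|\bigl(|U|-\tfrac14|X|\bigr)\le\sum_{p\in U}|X_p\cap U|\le\tfrac12|U|^2 ,
\]
and hence $|U|\le|X|/2$.

At each node, we try $\log^2n$ random pivots and keep a balanced one. A first disagreement is found in time $\Ot(1)$ by blanking the letters of $M\cup M'$. A path has at most $z$ steps to children $(i,\new)$, and these do not increase $|X|$. Hence the depth is $O(\log n)$. A position $j$ passes from a node to at most one child of each kind, so it occurs in $O(\log^{z+1}n)$ nodes. The construction thus takes time $\Ot(n)$.

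\emph{The set $\Gamma$.} Let $y$ be nonempty and start at $j$. Follow $(j,\emptyset)$ down from the root. At a disagreement whose key is a letter of $Z$, take the child $(i,\new)$, and otherwise take the ordinary child. Stop when there is no further disagreement at an offset below $|y|$. On this path, the marks of our suffix form a subset of $Z$. Let $\Gamma=\Gamma(y,Z)$ consist of $Z$, the marks of the pivots on the path, and the two letters at each of the disagreements.

Let $\hat y$ be the word of length $|y|$ that copies each pivot on the path from its starting offset up to and including the disagreement, and copies the last pivot up to the end. It is a concatenation of $O(\log n)$ fragments of the padded text, and at every offset $i$,
\begin{equation}\label{eq:hat}
\hat y[i]=y[i]\qquad\text{or}\qquad\hat y[i],y[i]\in\Gamma .
\end{equation}

\emph{The procedure.} We show that $g(y)=g(y')$ suffices to follow this path. By condition~2, $g$ is injective on $\Gamma$. We maintain $g(M)$, where $M$ is the current set of marks. At a node with pivot $(j',M')$, blank the symbols of $g(M)\cup g(M')$ in $g(y)$ and in the image of the pivot, and find the first difference from the starting offset on. There is no difference at an offset of agreement. At the first disagreement, the two letters are distinct elements of $\Gamma$ that are not both in $M\cup M'$. Since $M\cup M'\subseteq\Gamma$, their images are distinct and are not both blanked. So we find the correct offset $i$.

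If $g(y[i])\in g(M)$, we go to $(i,\old)$. If it is another mask, we add it to $g(M)$ and go to $(i,\new)$. Otherwise it is $y[i]$ itself, and we go to $(i,y[i])$. In this way we obtain $\hat y$.

By conditions 2 and 3, $\gamma\circ g$ and $g'$ coincide on $\Gamma$. With \eqref{eq:hat}, this gives the positionwise identity
\[
g'(y)=\gamma(g(y'))+g'(\hat y)-\gamma(g(\hat y)).
\]
The right side is accessible after preprocessing $g'(v)$ and $\gamma(g(v))$, so we can locate it in $g'(v)$. The procedure fails if a required child or occurrence does not exist. On the empty fragment, it returns the empty fragment.
\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use $\lceil n^{\delta/2}\log^2n\rceil$ independent compressions and take the union of their results. We describe the work for one of them.

\emph{The index.} Compute the words $w^{[t]}$ for $t\le T$, and build the structure of Lemma~\ref{lem:recovery} for each odd level. Order the stages as
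\[
(T-2,0),\dots,(T-2,L),\ (T-4,0),\dots,(T-4,L),\ \dots,\ (0,0),\dots,(0,L).
\]
For each stage, draw $\log^{z+2}n$ trials. For each trial, preprocess the texts $g(w^{[t+1]})$, $h(\Psi(g(w^{[t+1]})))$, and $w'$, which have length $O(n)$. For each pair of trials of consecutive stages, and for each trial of the last stage, draw $\log^2n$ \emph{guesses} $\gamma$ as described below, and do the preprocessing of Lemma~\ref{lem:recovery}. Values of random maps are drawn when they are first needed and are then stored, which is equivalent to drawing all of them in advance. All this takes time $\Ot(n)$ and does not involve the relations.

\emph{The lists.} A \emph{candidate} for a trial assigns a word to each $x\in V$. This word is empty, is a single mask, or has the form $\mu\,g(y)\,\mu'$ with masks $\mu,\mu'$ and a possibly empty fragment $y$ of $w^{[t+1]}$. Given the relations, we go through the stages in order and generate candidates for each trial. We remove duplicates, comparing candidates as tuples of words. We keep a candidate $\tau$ only if $x\mapsto\lift_x(\tau(x))$ is an answer of the auxiliary instance.

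The lifted words of candidates and of input fragments are accessible. Hence we can construct and sort the relations $R_i'$ in time $\Ot(1+m)$, and then test each candidate in time $\Ot(1)$. By Lemma~\ref{lem:count}, each resulting list has at most $N=N_Q(c_0n\log n,c_0\vec m)$ entries.

Call a trial \emph{faithful} for a good solution $\theta$ if its template fits $\theta$, the map $g$ gives all special letters their ideal masks, and $g$ fixes $\Gamma(\theta_{t+1}(x),Z_t)\setminus Z_t$ for all $x\in V$. Here we use one fixed occurrence of each $\theta_{t+1}(x)$. We generate candidates so that the following invariant holds, provided that suitable guesses were drawn.
\begin{quote}
If $\theta$ is a good answer and we select a faithful trial at every stage, then the list of each selected trial contains $x\mapsto\view(\theta(x))$.
\end{quote}
In a faithful trial, this tuple has the form of a candidate, and by Lemma~\ref{lem:lift} it passes the test. So we only need to generate it. Note that only constantly many masks can occur at stages with $b=0$. We call these \emph{initial} masks. In what follows, we omit the parts that belong to a missing end mask, and we discard a candidate if a procedure fails.

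\emph{The first stage.} Since $\theta_T(x)=\varepsilon$, each view at stage $(T-2,0)$ consists of at most six initial masks. We try all possibilities and locate their middle parts.

\emph{From $(t,b)$ to $(t,b+1)$.} Let $g$ and $g'$ be the maps of the two trials. A \emph{successor} of a mask $[a,j]$ is a mask $[a',j+2^bd]$ with $|d|\le2C+1$, where $a'=a$ if $a$ is a number, and $a'$ extends the bit string of $a$ by one bit otherwise. A guess $\gamma$ agrees with $g'$ on letters and maps each mask to an independent uniform successor. For every guess and every candidate of the first trial, we replace each word $\mu\,g(y')\,\mu'$ by $\gamma(\mu)\,g'(y'')\,\gamma(\mu')$, where $y''$ is returned by Lemma~\ref{lem:recovery}. All exponents remain $O(n)$.

Suppose that both trials are faithful. The new ideal mask of a special letter is a successor of the old one, and the old ones are distinct. So with probability $\Omega(1)$, a guess is \emph{correct}, meaning that $\gamma(g(c))=g'(c)$ for all $c\in Z_t$. By Lemma~\ref{lem:recovery}, a correct guess produces the new views.

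\emph{From $(t,L)$ to $(t-2,0)$.} Let $g$ and $g^*$ be the maps of the two trials. Define
\[
g'(\blk{c^j})=\bigl(g^*(e(c)),\,j\bigr),
\]
and regard this pair as one symbol. Again $\gamma$ agrees with $g'$ on letters. It maps a mask $[a,j]$ to $(\omega,j)$. If $a$ contains the full name of a letter $c$, then $\omega=g^*(e(c))$. Otherwise, $\omega$ is an independent uniform word of one or two initial masks.

At $b=L$, the ideal masks contain the true exponents, and they contain the full names of all bases outside $F_t$. For a base $c\in F_t$, the word $e(c)$ consists of letters of $Z_{t-2}$, by (Z2). So if both trials are faithful, a guess is again correct with probability $\Omega(1)$.

For a word $\mu\,g(y')\,\mu'$ of a candidate, let $\gamma(\mu)=(\omega,j)$ and $\gamma(\mu')=(\omega',j')$, and obtain $y''$ from Lemma~\ref{lem:recovery}. If this word is the view of $f=\theta(x)$ and the guess is correct, then \eqref{eq:core} gives
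\[
g^*(\core_{t-1}(f))=g^*(\ell_{t-1}(f))\ \omega^{j}\ g^*(e(e(y'')))\ (\omega')^{j'}\ g^*(r_{t-1}(f)).
\]
The first and the last factor consist of at most two initial masks each, and $e(e(y''))$ is a fragment of $w^{[t-1]}$. The new view has at most one further initial mask at each end. We try the constantly many choices for all these masks, and locate the displayed word in $g^*(w^{[t-1]})$. This establishes the invariant.

\emph{The output.} After stage $(0,L)$, we proceed in the same way with $g'(\blk{c^j})=(c,j)$ for $c\in\Sigma$. A guess maps $[a,j]$ to $(c,j)$, where $c$ is the letter named in $a$, or a uniform letter of $\Sigma$ if there is none. It is correct with probability $\Omega(1)$. If $\gamma(\mu)=(c,j)$ and $\gamma(\mu')=(d,j')$, a correct guess turns the view of $\theta(x)$ into $c^j\,e(y'')\,d^{j'}=\theta(x)$. We locate these words in $w$ and keep the tuples that are answers of the input instance. Finally, we sort the results of all compressions and remove duplicates.

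\emph{Success probability.} There are $n^{O(1)}$ solutions. By Lemma~\ref{lem:good}, each is good for some compression, except with probability $\exp(-\Omega(\log^2n))$. The sets $\Gamma$ do not depend on the trials. Hence a trial is faithful for a given good solution with probability
\[
\Omega\bigl((\log n)^{-z}\bigr)\cdot(1-1/\log n)^{O(\log n)}=\Omega\bigl((\log n)^{-z}\bigr).
\]
So, except with probability $\exp(-\Omega(\log^2n))$, every stage has a faithful trial. Select the first one at each stage. Except with a probability of the same order, each transition between selected trials has a correct guess, and so has the output step. We take a union bound over all solutions, and add the failure probabilities of the fingerprints and of Lemma~\ref{lem:recovery}. The total is below $1/n$. None of these events depends on the relations, so the index is then correct for all relations simultaneously.

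\emph{Running time.} For one compression, there are $\Ot(1)$ trials and guesses. Each list has at most $N$ entries, and each entry generates $\Ot(1)$ candidates in time $\Ot(1)$. So one compression costs $\Ot(n)$ for the index and $\Ot(1+m+N)$ for given relations. Multiplying by the number of compressions gives the stated bounds.
\end{proof}

\section{Applying the Theorem: Formulas and Programs}\label{sec:apply}

All algorithms in this section are Monte Carlo algorithms for a fixed formula or program and a fixed $\delta>0$. We first add disjunction and negation. A \emph{quantifier-free} \fc{} formula is a Boolean combination of pattern equations. We define its answers and its exponent in the same way as for bodies.

\begin{cor}\label{cor:fc}
The answers of a quantifier-free \fc{} formula $\varphi$ can be listed in time $O(n^{\max(1,\rho(\varphi))+\delta})$.
\end{cor}
\begin{proof}
Write $\varphi$ in disjunctive normal form, and split each literal $\neg(x\doteq\alpha)$ into cases by the first difference between the two sides. If the right side ends first, then $x\doteq\alpha as$ for a letter $a$ and a new variable $s$. Otherwise, the difference lies within some symbol $y$ of $\alpha=\alpha'y\alpha''$. Then $y\doteq pbs'$ for a letter $b$, and either $x\doteq\alpha'p$, or $x\doteq\alpha'pas$ for a letter $a\neq b$. If $y$ is a letter, we let $b=y$ and omit $p$, $s'$, and the equation for $y$.

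In each case, the new variables take factors of $w$ as values and are determined by the old variables. Hence $\varphi$ is a finite union of bodies, none of which has more answers than $\varphi$ on any word. Apply Corollary~\ref{cor:exponent} to each body, drop the new variables, and remove duplicates.
\end{proof}

For a program $\Pi$, let $\rho(\Pi)$ be the largest exponent of a body that arises from a rule of $\Pi$ by dropping its relation atoms and keeping all its variables.

\begin{cor}\label{cor:ground}
Every \fcd{} program $\Pi$ can be evaluated in time $O(n^{\max(1,\rho(\Pi))+\delta})$.
\end{cor}
\begin{proof}
List the solutions of each rule, and represent factors by their canonical occurrences. Each solution turns its rule into a propositional Horn clause. The least model of these clauses is computed in linear time~\cite{DG}.
\end{proof}

This needs neither linear recursion nor determinism. For top-down evaluation, we use that the index is built only once.

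\begin{defi}
A rule is \emph{finitely ambiguous} if there is a constant $K$ such that, for every word and all values of the head variables, its body has at most $K$ solutions with these values.

The \emph{calls} of a Boolean program on $w$ form the least set of ground atoms that contains $\Ans()$ and has the following property. If $\theta$ is a solution of a rule and the head under $\theta$ is a call, then so is every relation atom of the body under $\theta$.
\end{defi}

\begin{cor}\label{cor:topdown}
After $O(n^{1+\delta})$ preprocessing, the solutions of a finitely ambiguous rule for given head values can be found in time $O(n^\delta)$. A Boolean program whose rules are finitely ambiguous, and which has $d$ calls on $w$, can be evaluated in time $O(n^\delta(n+d))$.
\end{cor}
\begin{proof}
Replace the relation atoms of the rule by one new atom on the head variables. The resulting body $Q$ satisfies $N_Q(n',m')\le Km'$ for all $n'$ and $m'$. Apply Theorem~\ref{thm:main} to the relation that contains only the given tuple.

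For a program, explore the calls from $\Ans()$, and store them by canonical occurrences so that each is processed once. The index is correct for all relations simultaneously, so later calls may depend on earlier results. We obtain $O(d)$ Horn clauses, which we solve as before.
\end{proof}

In particular, a top-down computation of $O(n)$ steps with such rules takes time $O(n^{1+\delta})$, including all work on strings. Every \dollaplus{} rule is finitely ambiguous with $K=1$. But so is every rule whose variables are unique for any other reason.

\begin{exa}
The rule $R(x,y)\leftarrow x\doteq p\ta s,\ y\doteq p\tb s',\ R(s,s')$ is not a \dollaplus{} rule, because each equation has two unknowns. It is finitely ambiguous, because $p$ must be the longest common prefix of $x$ and $y$. Corollary~\ref{cor:topdown} uses only the fact that the solution is unique, and not this description of it.
\end{exa}

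\begin{rem}
It matters that we count the values of all variables. Encode a graph by concatenating the words $\tb\ta^i\tc\ta^j\tb$ for its edges $\{i,j\}$ with $1\le i<j$. Consider the rule with head $\Ans()$, the equations $x_i\doteq\ta y_i$ and $x_i\doteq y_i\ta$ for $i\in[k]$, and the equations $z_{ij}\doteq\tb x_i\tc x_j\tb$ for $i<j$. It accepts exactly if the graph has a $k$-clique. It passes no values to other rules, so it is locally deterministic in the sense of~\cite{BDF}, and it has at most one answer after projection. Extending Theorem~\ref{thm:main} to projected answers, or Corollary~\ref{cor:topdown} to all locally deterministic rules, would thus detect $k$-cliques in polynomial time with an exponent independent of $k$.
\end{rem}

\section{Conclusions and Future Work}\label{sec:conclusions}

For every fixed join of word equations and relations, the exponent of listing all answers is governed by the size of the input and the largest possible output. For \fcd, this gives a semantic criterion for efficient rules. Up to a factor $n^\delta$, it does not matter whether the variables of a rule are determined for syntactic or for combinatorial reasons.

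The factor $n^\delta$ comes only from Lemma~\ref{lem:good}, and all other overheads are polylogarithmic. It would be interesting to remove it, to derandomize the algorithm, and to compute the templates of Lemma~\ref{lem:templates} from the query. Regular constraints would connect the result more closely to core spanners. The obstacle is Lemma~\ref{lem:count}, whose code words need not satisfy them.

Finally, our algorithm approaches the exponent $\rho(Q)$ without knowing it. For relational joins, this exponent is the value of a linear program~\cite{AGM}. We do not know whether it is always rational, or computable, in the presence of word equations.

\end{document}
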